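\documentclass[a4paper]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Linear-Size Probability Estimation in Optimal\\ Doubly Logarithmic Time via Layered Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a model of linear size can estimate the conditional probability of one of $k$ labels by reduction to binary regression. We give a randomized reduction with $k+o(k)$ regressors, constant regret ratio and $O(\log\log k)$ time per example, exponentially below the time requested in a COLT 2010 open problem of Langford. We also prove that $\Omega(\log\log k)$ regressor evaluations are necessary, even for randomized adaptive decoders with $k\,2^{\log^{0.99}k}$ regressors and regret ratio $2^{\log^{0.99}k}$.
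\end{abstract}

\section{Introduction}

In \emph{conditional probability estimation} we observe examples $(x,y)$ whose label takes one of $k$ values, and must later estimate $\Pr[y\mid x]$ for a given pair. A \emph{reduction} converts the examples into training data for scalar regressors and assembles an estimate $\hat p(y\mid x)$ from their predictions. It has \emph{regret ratio} $C$ if, for every data distribution and however the regressors err,
\[
\E_{(x,y)}\bigl(\hat p(y\mid x)-\Pr[y\mid x]\bigr)^2\le C\cdot(\text{average squared-loss regret of the regressors}).
\]
There are two further costs: the number $M$ of regressors, which is the size of the model, and the number $Q$ of regressors evaluated per prediction. With about $k$ regressors, output codes achieve $C=4$ and $Q\approx k$~\cite{LB05}, while probability trees achieve $C=\log^2k$ and $Q=\log k$~\cite{BLLSS09}. Langford~\cite{Lan10} asked whether a constant ratio is possible in time $O(\log k)$. His question puts no limit on the size of the model, and it does not ask whether $\log k$ is the right target.

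We settle the sharper question of how much time a constant ratio requires when the model is essentially no larger than a tree. The answer is $\Theta(\log\log k)$. In particular, Langford's question has a positive answer with randomized algorithms.

The construction rests on isolation. If labels are hashed so that a bucket rarely holds much foreign probability mass, then one regressor can measure that contamination accurately, even when the bucket splits into very many parts. The degrees of a tree can therefore be squared repeatedly as we move away from the root. They can also be squared repeatedly as we move away from the leaves, since fewer buckets leave room to store more hash functions. The lower bound shows that faster growth from the leaves is impossible.

\begin{theorem}\label{thm:main}
\textup{(a)} There is a randomized reduction with $k+o(k)$ regressors and regret ratio $O(1)$ that creates one binary example per training example. Its encoder and decoder run in time $O(\log\log k)$.

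\textup{(b)} Every reduction with $M$ regressors, regret ratio $C$ and $Q$ evaluations satisfies
\[
Q>\frac14\log_{11}\frac{\log k}{\log\lceil 800\max\{C,Q,M/k\}\rceil}.
\]
Hence, for fixed $\eta\in(0,1)$, if $C$ and $M/k$ are at most $2^{\log^{1-\eta}k}$, then $Q=\Omega(\log\log k)$.
\end{theorem}

Section~\ref{sec:notation} fixes the model and Section~\ref{sec:previous} discusses earlier results. Section~\ref{sec:hashing} introduces the hashing primitives, and Section~\ref{sec:algorithm} builds the reduction from them. Section~\ref{sec:theory} proves both parts of Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and Assumptions}\label{sec:notation}

The labels are $0,\dots,k-1$, with $k\ge2$. Logarithms are binary unless a base is shown, and $\lesssim$ hides an absolute constant. We write $e_y$ for a standard basis vector of $\R^k$, $\mathbf 1$ for the all-ones vector, and $\clip_I(z)$ for the point of an interval $I$ nearest to $z$.

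A reduction has a set $V$ of $M$ regressors. Its \emph{encoder} maps a label $y$ to a random pair $(v,b)\in V\times[0,1]$, meaning that regressor $v$ receives the example $(x,b)$. An encoder that creates several examples is put in this form by drawing one of them uniformly, as in~\cite{Lan10}. Define $\pi_v,\alpha_v\in\R^k$ by
\[
\pi_v(y)=\Pr[v\text{ is chosen}\mid y],\qquad \alpha_v(y)=\E\bigl[b\cdot 1\{v\text{ is chosen}\}\mid y\bigr].
\]
We allow the encoder to emit nothing, so $\sum_v\pi_v(y)\le1$. It could instead send the target $0$ to one dummy regressor, which can only increase the regret defined below.

Fix $x$. Let $p$ be the conditional distribution of the label, and let $B\in[0,1]^V$ list the predictions of the regressors at $x$. The optimal predictions and the regret of $B$ are
\[
m_v(p)=\frac{\ip p{\alpha_v}}{\ip p{\pi_v}},\qquad
\reg(p,B)=\sum_{v}\ip p{\pi_v}\,\bigl(B_v-m_v(p)\bigr)^2,
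\]
where terms of weight zero are omitted. The \emph{decoder} receives $y$ and a random outcome $\omega$ from a finite set $\Omega$, whose elements have positive probability. It reads at most $Q$ entries of $B$, possibly adaptively, and returns $\hat p_y$. The regret ratio is at most $C$ if
\begin{equation}\label{eq:ratio}
\sum_y p_y\,\E_\omega(\hat p_y-p_y)^2\le C\,\reg(p,B)\qquad\text{for all }p\text{ and }B.
\end{equation}
Averaging over $x$ gives the inequality in the introduction, and taking $x$ constant gives the converse. We therefore drop $x$.

The encoder does not consult the trained regressors. In the formulation of~\cite{Lan10}, training may change the oracle's later answers arbitrarily. An oracle may thus answer $0$ throughout training, and the encoder is then of the above form. Our lower bound makes no claim about models in which the encoder can query the final regressors.

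Time is measured on a word RAM with $O(\log k)$-bit words. Drawing a uniform integer from a given range, calling a regressor and doing arithmetic on predictions each cost one step. We use lookup tables of $o(k)$ words that depend only on $k$. The lower bound counts only entries of $B$ and allows unlimited computation.

\section{Previous Works}\label{sec:previous}

Earlier reductions use either a code or a tree. The probabilistic error-correcting output code (PECOC) of Langford and Beygelzimer~\cite{LB05} trains a regressor for each row of a Hadamard matrix. Beygelzimer, Langford, Lifshits, Sorkin and Strehl~\cite{BLLSS09} analyze the conditional probability tree, and interpolate between the two methods by placing a PECOC at each node of a $b$-ary tree. This is the closest earlier work. Its bound gives a constant ratio only with $k^{\Omega(1)}$ evaluations, which led to the question in~\cite{Lan10}. We use their hybrid for a constant number of levels at each end of our trees.

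Related tasks have received more attention. Error-correcting tournaments~\cite{BLR09} achieve a constant ratio in logarithmic time for classification, but do not estimate probabilities. Label trees have regret bounds for multi-label prediction~\cite{WJKBD18}. The count-min sketch~\cite{CM05} has been applied to labels to save memory~\cite{MHWMS19}. Its collisions leave an error even when all regressors are perfect, so it has no finite ratio in the sense of~\eqref{eq:ratio}.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c}
 & \textbf{Regressors} & \textbf{Evaluations} & \textbf{Regret ratio}\\\hline
One-against-all & $k$ & $1$ & $k$\\
PECOC~\cite{LB05} & $k-1$ & $k-1$ & $4$\\
Probability tree~\cite{BLLSS09} & $k-1$ & $\log k$ & $\log^2k$\\
$b$-ary hybrid~\cite{BLLSS09} & $k-1$ & $(b-1)\log_bk$ & $4\log_b^2k$\\
\textbf{Layered hashing} & $k+o(k)$ & $O(\log\log k)$ & $O(1)$\\
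\textbf{Lower bound} & $\le k\,2^{\log^{0.99}k}$ & $\Omega(\log\log k)$ & $\le2^{\log^{0.99}k}$
\end{tabular}
\vspace{5pt}
\caption{Reductions from probability estimation to regression. For the earlier methods, $b$ is a power of two and $k$ is a power of $b$.}
\end{table}

Any lower bound must restrict both $C$ and $M$. One-against-all shows this for $C$. For $M$, train one regressor for every subset $S$ of labels and return $B_{S\cup\{y\}}-B_{S\setminus\{y\}}$ for a random $S$. This is the usual local decoder of the Hadamard code, and it has $Q=2$, $C=4$ and $M=2^k$.

Several of our ingredients come from elsewhere. Recovering a probability from the odds of positive examples against artificial negative ones is the idea of noise-contrastive estimation~\cite{GH10}. Our cover families shift a random vector by a codeword, as the decoders of matching vector codes do~\cite{Yek08,Efr09}. The lower bound adapts the sampling argument of Katz and Trevisan~\cite{KT00} and the division of query sets into a kernel and petals used for relaxed locally decodable codes by Gur and Lachish~\cite{GL21}. Our choice of kernel by degree classes follows an idea of Goldberg, Gur and Saraogi~\cite{GGS25}. These coding bounds do not apply directly, because here the cost of corrupting a regressor depends on $p$, and a single regressor may carry a constant share of the weight.

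\section{Layered Hashing}\label{sec:hashing}

For the upper bound we assume that $k$ exceeds a sufficiently large constant, since PECOC handles bounded $k$. Let $L=\lceil\log k\rceil$, let $\lambda$ be the power of two in $[\log L,2\log L)$, and set
\[
a_0=\log\lambda,\qquad a_*=\lfloor L/(100\lambda)\rfloor,\qquad d=\lceil L/a_*\rceil .
\]
Thus $\lambda=\Theta(\log\log k)$, $d=O(\lambda)$ and $2^{a_*}=k^{o(1)}$. Also, $2^{a_*}$ exceeds every fixed power of $\lambda$.

\emph{Blocks.} Let $\ell\in\{L,5a_*\}$. We cut an $\ell$-bit string $y$ into blocks $y_0,\dots,y_T$, starting from its least significant end. Block $0$ has length in $[30a_0,60a_0)$ and is divided into at most $60$ digits of at most $a_0$ bits. Block $t\ge1$ consists of $30$ digits of $a_t$ bits, where
\begin{equation}\label{eq:profile}
a_1=a_T=a_0,\qquad a_0\le a_t\le a_*,\qquad \tfrac12\le a_{t+1}/a_t\le2,\qquad T=O(\lambda).
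\end{equation}
To obtain such lengths, put $n=\lfloor\ell/(30a_0)\rfloor-1$ and take the largest integer $g$ with $2^ga_0\le a_*$ and $2^{g+2}\le n$. Start from $1,2,\dots,2^g,2^g,\dots,2,1$. Raise the sum to $n$ by repeating entries in place, with at most one extra copy of each entry below $2^g$, and multiply by $a_0$. The number of entries is at most $3(g+1)+n/2^g=O(\log L+L/a_*)=O(\lambda)$. We call blocks $0$ and $T$ \emph{outer} and the others \emph{inner}.

\emph{Scrambling.} For each inner block $t$, draw an independent uniform seed $\xi_t\in\F_{2^{10a_t}}$. View a value of that block as three field elements, and let $h_t(c_1,c_2,c_3)=c_1\xi_t+c_2\xi_t^2+c_3\xi_t^3$. By~\eqref{eq:profile}, this output can be padded with zeros to the length of block $t+1$. Define a Feistel-type bijection $y\mapsto\bar y$ by
\[
\bar y_0=y_0,\qquad \bar y_1=y_1,\qquad \bar y_{t+1}=y_{t+1}\oplus h_t(\bar y_t)\quad(1\le t<T).
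\]
The \emph{layered tree} reads the digits of $\bar y_T,\bar y_{T-1},\dots,\bar y_0$, one per \emph{step}. The \emph{cell} of $y$ at a step is the set of strings that agree with $y$ on all digits read before that step. There are $O(1)$ outer steps and $O(\lambda)$ inner steps.

\emph{Bucket hashes.} Let $f_y$ be the polynomial over $\F_{2^{5a_*}}$ whose coefficients are the consecutive $5a_*$-bit pieces of the label $y$. For independent uniform field elements $\zeta,\zeta'$, put $g_1(y)=\zeta'f_y(\zeta)$, and let $g_0(y)$ be the first $3a_0$ bits of $g_1(y)$. For $z\ne y$ we have $f_y(\zeta)=f_z(\zeta)$ with probability at most $d\,2^{-5a_*}$, and otherwise $g_1(y)-g_1(z)$ is uniform. Hence
\begin{equation}\label{eq:collide}
\Pr[g_1(z)=g_1(y)]\lesssim\lambda2^{-5a_*},\qquad \Pr[g_0(z)=g_0(y)]\lesssim\lambda^{-3}.
\end{equation}

\emph{Cover families.} Consider an alphabet of size $2^a$ with $1\le a\le a_*$. By the Gilbert--Varshamov bound, its symbols $s$ can be given codewords $w_s\in\{\pm1\}^{8a}$ at pairwise Hamming distance at least $2a$. Let $\|\cdot\|$ denote the distance to the nearest multiple of $32a$. The \emph{cover family} is the indexed family of sets
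\[
F_{c,\sigma}=\{s:\|\ip c{w_s}-\sigma\|>a\},\qquad c\in\mathbb Z_{32a}^{8a},\quad\sigma\in\mathbb Z_{32a}.
\]
It has $(32a)^{8a+1}\le L^{9a_*}\le k^{0.1}$ members. To draw a \emph{cover pair} for $s$, choose $(c,\sigma)$ uniformly subject to $s\notin F_{c,\sigma}$, and return $F=F_{c,\sigma}$ and $F'=F_{c+w_s,\,\sigma+8a}$.

\section{Algorithm}\label{sec:algorithm}

The reduction has four parts: (i) \emph{step gadgets}, which estimate how much mass leaves the path of $y$ at one step; (ii) \emph{trees}, which multiply these estimates; (iii) \emph{certificates}, which bound the foreign mass in a bucket; and (iv) \emph{clipping and aggregation}.

A gadget belongs to a cell $X$ whose next digit has $A=2^a$ values, and it has its own regressors. Its encoder sees the digit of the training label. Given a symbol $s$, its decoder estimates the probability $\theta$, under $p(\cdot\mid X)$, that the digit differs from $s$. The \emph{regret of the gadget} is the regret of its encoder under $p(\cdot\mid X)$.

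\emph{Ratio encoder.} Let $\mathcal F$ be an indexed family of sets of symbols, with one regressor per member, and let $\nu\in(0,1]$. Choose $F\in\mathcal F$ uniformly. With probability $1/2$, emit $(F,1)$ provided that the digit lies in $F$. With probability $\nu/2$, emit $(F,0)$. In all other cases emit nothing. The conditional probability $\theta_F$ of $F$ is estimated by
\[
\hat\theta_F=\frac{\nu b}{1-b}\in[0,1],\qquad\text{where } b=\min\Bigl\{B_F,\frac1{1+\nu}\Bigr\}.
\]

\emph{Step gadgets.} We use three kinds.
\begin{itemize}
\item The \emph{Hadamard gadget} is PECOC. It chooses a uniform nonzero $c\in\F_2^a$ and trains regressor $c$ on the inner product of $c$ and the digit modulo $2$. It returns
\[
\hat\theta=\clip_{[0,1]}\Bigl(1-\frac1A\Bigl(1+\sum_{c\ne0}(-1)^{\ip cs}(1-2B_c)\Bigr)\Bigr).
\]
\item The \emph{fast gadget} runs the ratio encoder on the $A$ complements of single symbols, with $\nu=A^{-3}$. It returns $\hat\theta_F$ for the complement $F$ of $s$.
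\item The \emph{guarded gadget} runs, with equal probability, a fast gadget or the ratio encoder on the cover family with $\nu=\lambda^{-2}$. It draws a cover pair for $s$, and returns the smaller of the fast estimate and $\hat\theta_F+\hat\theta_{F'}$.
\end{itemize}

\emph{Trees.} A tree returns the product of the numbers $1-\hat\theta$ along the path of $y$. We use three trees, with independent layered seeds.
\begin{itemize}
\item $\mathsf T_0$ reads $g_0(y)$ in three Hadamard steps of $a_0$ bits.
\item $\mathsf T_1$ is the layered tree on $g_1(y)$, with Hadamard outer steps and guarded inner steps.
\item $\mathsf T_2$ is the layered tree on $y$, with Hadamard outer steps and fast inner steps.
\end{itemize}
Their outputs $\hat P_0,\hat P_1,\hat P_2$ estimate $P_0,P_1,P_2$. Here $P_2=p_y$, and for $i\in\{0,1\}$, $P_i$ is the mass of the bucket $\{z:g_i(z)=g_i(y)\}$. The trees $\mathsf T_0$ and $\mathsf T_1$ have separate gadgets for each value of their own seeds, including $\zeta,\zeta'$. In $\mathsf T_2$, a gadget of block $t$ is shared by all seed values that agree on the $\xi_i$ with $i\le t$. Lemma~\ref{lem:size} shows that this is well defined.

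\emph{Certificates.} For each value of $(\zeta,\zeta')$, every bucket of $g_0$ and of $g_1$ has one further gadget. Encode labels by a Reed--Solomon code over $\F_{2^{a_*}}$ of dimension $d$ and length $2d$. The encoder picks a uniform position and runs the ratio encoder on the symbol there, with the cover family and $\nu=1$. Each position has its own regressors. The decoder draws a cover pair $(F_j,F_j')$ for the symbol of $y$ at each position $j$ and returns
\[
\hat u=\frac1d\sum_{j=1}^{2d}\bigl(\hat\theta_{F_j}+\hat\theta_{F'_j}\bigr).
\]

\emph{Clipping and aggregation.} The tree $\mathsf T_2$ is exact at zero regret but tolerates only very small regret. The other two trees tolerate more, and together with the certificates they provide intervals that confine its output. In Algorithm~\ref{alg:main}, a \emph{layer} is one step of one tree, or the certificates of one bucket hash.

\begin{algorithm}
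\caption{Probability Estimation by Layered Hashing}\label{alg:main}
\begin{algorithmic}[1]
\Function{Encode}{$y$}
\State Draw fresh seeds
\State With probability $1/2$ choose a uniform Hadamard or certificate layer, and otherwise a uniform inner step
\State Run the encoder of the gadget that contains $y$ in this layer
\EndFunction
\Function{Decode}{$y$}
\For{$j=1,2,3$}
\State Draw fresh seeds and compute $\hat P_0,\hat P_1,\hat P_2$
\State For $i=0,1$, compute the certificate $\hat u_i$ of the $g_i$-bucket of $y$ and set $\hat I_i\gets[\hat P_i(1-\hat u_i),\,\hat P_i]$
\State $Z_j\gets\clip_{\hat I_0}\bigl(\clip_{\hat I_1}(\hat P_2)\bigr)$
\EndFor
\State \Return the median of $Z_1,Z_2,Z_3$
\EndFunction
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity and parameter settings.}
The $O(1)$ Hadamard and certificate layers each have training weight $\Omega(1)$ and cost $O(\lambda)$ evaluations. The $O(\lambda)$ inner steps each have weight $\Omega(1/\lambda)$ and cost at most three evaluations. Hence $Q=O(\lambda)$. All parameters depend only on $k$.

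\section{Theoretical Analysis}\label{sec:theory}

We first prove the combinatorial properties of the hashing, then bound the errors of single gadgets, and then follow these errors through the trees and the clipping. The lower bound comes last and is independent of the rest.

\subsection{The upper bound}

The first lemma says that little mass leaves the path of $y$ at an inner step. The bound is strongest at the steps of largest degree.

\begin{lemma}\label{lem:isolate}
Fix a distribution on $\ell$-bit strings, a string $y$, and an inner step with $A$ symbols. In expectation over the seeds, the strings that first differ from $y$ at this step have mass at most $3A^{-10}$.
\end{lemma}

\begin{proof}
Let the step lie in block $t$. If $z$ first differs from $y$ there, then $\bar z_t\ne\bar y_t$ and $\bar z_{t+1}=\bar y_{t+1}$. Thus $h_t(\bar y_t)\oplus h_t(\bar z_t)=y_{t+1}\oplus z_{t+1}$. Condition on $\xi_1,\dots,\xi_{t-1}$, which determine $\bar y_t$ and $\bar z_t$. When these blocks differ, the left side is a nonconstant polynomial in $\xi_t$ of degree at most three. It takes the required value for at most three of the $A^{10}$ seeds. Summing over $z$ proves the claim.
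\qed\end{proof}

Many seeds could make the model large. This does not happen, because the levels with many cells depend on few seed bits.

\begin{lemma}\label{lem:size}
The cells and digits of block $t$ of a layered tree depend only on the seeds $\xi_i$ with $i\le t$. The tree $\mathsf T_2$ uses $k+o(k)$ regressors.
\end{lemma}

\begin{proof}
By the recursion, two strings agree on $\bar y_{t+1},\dots,\bar y_T$ exactly when they agree on $\bar y_{t+1},y_{t+2},\dots,y_T$. These blocks and $\bar y_t$ involve no seed beyond $\xi_t$, which proves the first claim.

For $t\ge1$ let $n_t\ge30(a_0+\dots+a_{t-1})$ be the total length of blocks $0,\dots,t-1$. Induction using~\eqref{eq:profile} gives $a_t\le a_0+\dots+a_{t-1}$. So the relevant seeds have at most $10(a_1+\dots+a_t)\le2n_t/3$ bits. A gadget of $\mathsf T_2$ has at most one regressor per child of its cell, so block $t$ has at most $2\cdot2^{L-n_t}$ regressors for each seed value. The blocks $t\ge1$ therefore use at most
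\[
\sum_{t\ge1}2^{L+1-n_t/3}\le2^{L+1}\sum_{t\ge1}\lambda^{-10t}=o(k)
\]
regressors. Block $0$ involves no seed. It divides the labels into $\lceil k/2^{n_1}\rceil$ groups, each with $2^{n_1}-1$ regressors, for a total of at most $k+\lambda^{60}$.
\qed\end{proof}

Next we show that two sets of the cover family detect every symbol other than $s$, although neither set is very specific to $s$.

\begin{lemma}\label{lem:cover}
For every cover pair for $s$, the union $F\cup F'$ is the set of all symbols other than $s$. Each of $F,F'$ takes any given index with at most $16$ times the uniform probability.
\end{lemma}

\begin{proof}
The map $(c,\sigma)\mapsto(c+w_s,\sigma+8a)$ preserves $\ip c{w_s}-\sigma$. Hence both indices are uniform among those whose set omits $s$. These form a fraction $(2a+1)/(32a)>1/16$ of all indices. If $s'\ne s$ lay in neither set, then $\|8a-\ip{w_s}{w_{s'}}\|\le2a$. But $8a-\ip{w_s}{w_{s'}}$ is twice the Hamming distance of the codewords, so it lies in $[4a,16a]$, a contradiction.
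\qed\end{proof}

We turn to the errors. For the ratio encoder, the optimal prediction is $m_F=\theta_F/(\theta_F+\nu)$, and the regret is the average over $F\in\mathcal F$ of
\[
r_F=\tfrac12(\theta_F+\nu)(B_F-m_F)^2\le1 .
\]
When $\theta_F$ and $r_F$ are very small, a small $\nu$ makes the error much less than $\sqrt{r_F}$.

\begin{lemma}\label{lem:ratio}
For every $F$, we have $|\hat\theta_F-\theta_F|\le9\bigl(\sqrt\nu+\sqrt{\theta_F}/\nu\bigr)\sqrt{r_F}+2r_F/\nu$.
\end{lemma}

\begin{proof}
Drop the subscript and put $e=|\hat\theta-\theta|\le1$. Since $m\le1/(1+\nu)$, we have $|b-m|\le|B-m|$. Since $b=\hat\theta/(\hat\theta+\nu)$,
\[
e=|b-m|\,\frac{(\hat\theta+\nu)(\theta+\nu)}\nu\le\sqrt{2r}\,\bigl(\sqrt\theta+\sqrt\nu\bigr)\frac{\hat\theta+\nu}\nu .
\]
Bound $\hat\theta+\nu$ by $2$ in the term with $\sqrt\theta$, and by $\theta+\nu+e$ in the term with $\sqrt\nu$. As $\theta/\sqrt\nu\le\sqrt\theta/\nu$, this gives
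\[
e\le\sqrt{2r}\,\bigl(3\sqrt\theta/\nu+\sqrt\nu\bigr)+e\sqrt{2r/\nu}.
\]
The last term is at most $e^2/2+r/\nu\le e/2+r/\nu$. Rearranging finishes the proof.
\qed\end{proof}

The next lemma collects the resulting guarantees. The purpose of the guard is to lower the coefficient of the linear term from $A^4$ to $\lambda^2$.

\begin{lemma}\label{lem:gadgets}
Let $r$ be the regret of a gadget.
\begin{enumerate}
\item[\textup{(a)}] A Hadamard gadget has $|\hat\theta-\theta|\le2\sqrt r$.
\item[\textup{(b)}] For a fast or guarded gadget with $A\ge\lambda$, there is a random variable $\bar r\ge0$ with $\E\bar r\lesssim r$ and
\[
|\hat\theta-\theta|\lesssim\bigl(\lambda^{-1}+A^4\sqrt\theta\bigr)\sqrt{\bar r}+\Gamma\bar r .
\]
Here $\Gamma=A^4$ for a fast gadget and $\Gamma=\lambda^2$ for a guarded gadget.
\item[\textup{(c)}] For the certificate of a bucket $X\ni y$, put $\theta=1-p_y/p(X)$. There is a random variable $u\in[\theta,4\theta]$ with $\E|\hat u-u|\lesssim\sqrt r$.
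\end{enumerate}
The expectations are over the cover pairs.
\end{lemma}

\begin{proof}
(a) Fourier inversion shows that the formula is exact for the optimal predictions $m_c$. Its error is therefore at most $\frac2A\sum_{c\ne0}|B_c-m_c|\le2\sqrt r$.

(b) For a fast gadget, apply Lemma~\ref{lem:ratio} with $\nu=A^{-3}$ and $r_F\le Ar$, and take $\bar r=r$.

For a guarded gadget, let $\tilde\theta$ and $r'$ be the estimate and the regret of its fast half. Put $\bar r=r'+r_F+r_{F'}$ and $u=\theta_F+\theta_{F'}$. Lemma~\ref{lem:cover} gives $\E\bar r\lesssim r$, as well as $\theta_F,\theta_{F'}\le\theta$ and $\theta\le u\le2\theta$. Since $\tilde\theta\ge0$, it follows that $|\min\{\tilde\theta,u\}-\theta|\le\min\{|\tilde\theta-\theta|,\theta\}$. Therefore
\[
|\hat\theta-\theta|\le|\hat\theta_F-\theta_F|+|\hat\theta_{F'}-\theta_{F'}|+\min\{|\tilde\theta-\theta|,\theta\}.
\]
By Lemma~\ref{lem:ratio}, the first two terms are $\lesssim(\lambda^{-1}+\lambda^2\sqrt\theta)\sqrt{\bar r}+\lambda^2\bar r$. For the third, use the bound for the fast gadget and $\min\{A^4r',\theta\}\le A^2\sqrt{\theta r'}$.

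(c) Let $u=\frac1d\sum_j(\theta_{F_j}+\theta_{F_j'})$. Every label other than $y$ differs from $y$ in between $d$ and $2d$ positions, so Lemma~\ref{lem:cover} gives $u\in[\theta,4\theta]$. With $\nu=1$, Lemma~\ref{lem:ratio} bounds each error by $20\sqrt{r_F}$. The regret $r$ is the average of $r_F$ over all positions and indices. The claim follows from Lemma~\ref{lem:cover} and Jensen's inequality.
\qed\end{proof}

To combine gadgets we distribute the total regret among the labels. For $p_y>0$, let $r_i(y)$ be the regret of the gadget containing $y$ in layer $i$. Let $\beta_i$ be the probability that the encoder chooses that layer, and define
\[
R(y)=\sum_i\beta_i\,\E\,r_i(y),
\]
with the expectation over the seeds. A gadget on a cell $X$ is reached with the same probability from every label of $X$, and from no other label. That probability is $\beta_i$ times the probability of the gadget's seeds. Its optimal predictions are thus those under $p(\cdot\mid X)$, and its contribution to $\reg(p,B)$ is that probability times $p(X)$ times its own regret. Summing over gadgets gives
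\begin{equation}\label{eq:local}
\sum_yp_yR(y)=\reg(p,B).
\end{equation}

Fix $y$ with $p_y>0$ and write $R=R(y)$. Call a nonnegative random variable \emph{small} if its expectation is $O(\sqrt R)$. The error of each tree is small, apart from a term that is linear in the regret.

\begin{proposition}\label{prop:trees}
The error $|\hat P_0-P_0|$ is small. For $i\in\{1,2\}$ we have $|\hat P_i-P_i|\le\varepsilon_i+\Lambda_i\rho_i$, where $\varepsilon_i$ is small, $\rho_i\ge0$, $\E\rho_i\lesssim R$, and
\[
\Lambda_1=\lambda^3,\qquad\Lambda_2=\lambda2^{4a_*}.
\]
\end{proposition}

\begin{proof}
In any of the trees, let $\mu_j=\prod_{j'<j}(1-\theta_{j'})$ be the mass of the cell of $y$ at step $j$. All factors lie in $[0,1]$, so replacing them one at a time gives
\[
\Bigl|\prod_j(1-\hat\theta_j)-\prod_j(1-\theta_j)\Bigr|\le\sum_j\mu_j|\hat\theta_j-\theta_j| .
\]
There are $O(1)$ Hadamard steps, each of weight $\Omega(1)$. Their contribution is small by Lemma~\ref{lem:gadgets}(a) and Jensen's inequality. This settles $\mathsf T_0$.

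The inner steps have weight $\Omega(1/\lambda)$, so the variables of Lemma~\ref{lem:gadgets}(b) satisfy $\sum_j\E\bar r_j\lesssim\lambda R$. Lemma~\ref{lem:isolate} gives $\E[\mu_j\theta_j]\le3A_j^{-10}$. For $\mathsf T_1$ we apply it to the distribution of the hashed label, conditionally on $g_1$. Since $\mu_j\le1$ and $A_j\ge\lambda$, the Cauchy--Schwarz inequality yields
\[
\E\Bigl[\mu_j\bigl(\lambda^{-1}+A_j^4\sqrt{\theta_j}\bigr)\sqrt{\bar r_j}\Bigr]
\le\bigl(\lambda^{-1}+\sqrt3\,A_j^{-1}\bigr)\sqrt{\E\bar r_j}\lesssim\lambda^{-1}\sqrt{\E\bar r_j}.
\]
The sum of these terms over $O(\lambda)$ steps is $\lesssim\lambda^{-1}\sqrt{\lambda\cdot\lambda R}=\sqrt R$. What remains is $O(\sum_j\Gamma_j\bar r_j)$. This is at most $\Lambda_i\rho_i$ when $\rho_i$ is a suitable constant multiple of $\lambda^{-1}\sum_j\bar r_j$.
\qed\end{proof}

Each clipping removes one of the two linear terms, because the expected length of its interval is at most the reciprocal of the corresponding coefficient, up to a constant.

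\begin{theorem}[Regret ratio]\label{thm:regret}
Algorithm~\ref{alg:main} satisfies~\eqref{eq:ratio} with an absolute constant $C$.
\end{theorem}

\begin{proof}
For $i\in\{0,1\}$ let $I_i=[P_i(1-u_i),P_i]$, with $u_i$ from Lemma~\ref{lem:gadgets}(c). This interval contains $p_y$ and has length $|I_i|\le4(P_i-p_y)$. By~\eqref{eq:collide},
\begin{equation}\label{eq:length}
\Lambda_1\E|I_0|\lesssim1,\qquad\Lambda_2\E|I_1|\lesssim\lambda^22^{-a_*}\le1 .
\end{equation}
Corresponding endpoints of $\hat I_i$ and $I_i$ differ by at most $3|\hat P_i-P_i|+|\hat u_i-u_i|$. Thus, for every real $z$,
\begin{equation}\label{eq:clip}
|\clip_{\hat I_i}(z)-p_y|\le3|\hat P_i-P_i|+|\hat u_i-u_i|+\min\{|I_i|,|z-p_y|\}.
\end{equation}
The certificate layers have weight $\Omega(1)$, so $|\hat u_i-u_i|$ is small. By~\eqref{eq:length} and Cauchy--Schwarz, the variable
\[
\min\{|I_i|,\Lambda_{i+1}\rho_{i+1}\}\le\sqrt{\Lambda_{i+1}|I_i|\,\rho_{i+1}}
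\]
is also small. Apply~\eqref{eq:clip} with $i=1$ and $z=\hat P_2$. By Proposition~\ref{prop:trees}, the error after the first clipping is at most a small variable plus $3\Lambda_1\rho_1$. Applying~\eqref{eq:clip} with $i=0$ then shows that $\delta_j=|Z_j-p_y|$ is small.

At least two of $\delta_1,\delta_2,\delta_3$ are as large as the error of the median. By independence,
\[
\E(\hat p_y-p_y)^2\le\E[\delta_1\delta_2+\delta_1\delta_3+\delta_2\delta_3]=3(\E\delta_1)^2\lesssim R(y).
\]
Multiply by $p_y$, sum over $y$, and use~\eqref{eq:local}.
\qed\end{proof}

\begin{theorem}[Size and runtime]\label{thm:runtime}
Algorithm~\ref{alg:main} uses $k+o(k)$ regressors, and both of its functions take $O(\log\log k)$ time.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:size} covers $\mathsf T_2$. Over all their seeds, the other trees and the certificates have $2^{O(a_*)}=k^{o(1)}$ gadgets, each with $O(\lambda k^{0.1})$ regressors.

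Field multiplication and parities of digits take constant time with tables of size $k^{o(1)}$. The values $\ip c{w_s}$ and $c+w_s$ are stored in tables of size $k^{0.1+o(1)}$. A cover pair is drawn by choosing $c$ uniformly and then $\sigma$ within distance $a$ of $\ip c{w_s}$. A Reed--Solomon codeword occupies $O(1)$ words and, by linearity, is the exclusive or of $d$ entries of a table of size $k^{o(1)}$. A regressor is addressed by its layer, a prefix of the seed string, its cell and its index in the gadget, which together occupy $O(1)$ words. So hashing takes $O(\lambda)$ time, and each of the $O(\lambda)$ evaluations needs $O(1)$ further time.
\qed\end{proof}

\subsection{The lower bound}

Fix any reduction with parameters $M,Q,C$. Clearly $Q\ge1$. We discard regressors with $\pi_v=0$ by fixing their predictions at $0$. Put
\[
\kappa_0=\lceil800\max\{C,Q,M/k\}\rceil,\qquad\kappa_{j+1}=\kappa_j^{11}\quad(j\ge0),
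\]
and assume, for a contradiction, that $\kappa_{4Q}\le k$. We call $j\in\{0,\dots,4Q-1\}$ a \emph{scale}.

The plan is to find a scale that the decoder usually skips, and then to corrupt a set of regressors at little cost. The corrupted predictions need not come from any one distribution. However, on many outcomes $\omega$, the entries read will be exactly those of a distribution with a different value of $p_y$, and the decoder must return that value.

The \emph{size} of a regressor is $s_v=\sum_z\pi_v(z)$, so $\sum_vs_v\le k$. For $S\subseteq V$, let $\mathcal E(S)\subseteq\R^k$ be the span of $\mathbf 1$ and all $\pi_v,\alpha_v$ with $v\in S$. For each scale define
\begin{itemize}
\item the set $H_j=\{v:s_v\ge\kappa_{j+1}\}$;
\item the random set $W_j$, a union of $\kappa_j^2$ independent \emph{samples}, each containing every regressor independently with probability $\kappa_j^{-10}$;
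\item the orthogonal projection $\Pi_j$ onto $\mathcal E(H_j\cup W_j)$.
\end{itemize}
These spaces have low dimension, so some label is almost orthogonal to all of them.

\begin{lemma}\label{lem:label}
There is a label $y$ with $\E(\Pi_j)_{yy}\le\kappa_j^{-6}$ at every scale $j$.
\end{lemma}

\begin{proof}
We have $|H_j|\le k\kappa_j^{-11}$, $\E|W_j|\le M\kappa_j^{-8}\le k\kappa_j^{-7}$ and $1\le k\kappa_j^{-7}$. Thus
\[
\E\operatorname{tr}\Pi_j\le1+2|H_j|+2\,\E|W_j|\le5k\kappa_j^{-7}.
\]
Averaging over labels, some $y$ has $\sum_j\kappa_j^7\,\E(\Pi_j)_{yy}\le20Q\le\kappa_0$.
\qed\end{proof}

Fix this label and put $q_j(z)=\E[(\Pi_j)_{zy}^2]$. Then $\sum_zq_j(z)=\E(\Pi_j)_{yy}\le\kappa_j^{-6}$. Let $\mathcal P$ be the set of distributions $p$ with
\[
p_y>1-1/\kappa_0\qquad\text{and}\qquad p_z>\sum_j\kappa_j^4\,q_j(z)\quad\text{for all }z .
\]
Since $\sum_j\kappa_j^{-2}<1/\kappa_0$, this is a nonempty, relatively open set of distributions with full support.

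A \emph{pattern} is a family $(S_\omega)_{\omega\in\Omega}$ of subsets of $V$, each with at most $Q$ elements. The pattern of $p\in\mathcal P$ lists the entries that the decoder reads on label $y$ when $B=m(p)$. Given a pattern, put $\deg v=\Pr_\omega[v\in S_\omega]$. Call $\omega$ \emph{good at scale $j$} if
\begin{enumerate}
\item[(i)] no $v\in S_\omega$ has $s_v\in[\kappa_j,\kappa_{j+1})$, and
\item[(ii)] for every $i\ge1$, fewer than $i$ elements $v\in S_\omega$ have $1/\deg v\in[\kappa_j,\kappa_{j+i})$.
\end{enumerate}
A run with $Q$ evaluations can spoil only $2Q$ scales.

\begin{lemma}\label{lem:scale}
For every pattern there is a scale at which the good outcomes have probability at least $1/2$.
\end{lemma}

\begin{proof}
Fix $\omega$. At most $Q$ scales violate (i). For (ii), take the least violating scale $j$, with witness $i$. Mark the integers $j,\dots,j+i-1$ and continue in the same way from $j+i$. This marks every violating scale. Each marked run of $i$ integers accounts for at least $i$ elements of $S_\omega$, and different runs account for different elements. So at most $Q$ scales violate (ii). Averaging over the $4Q$ scales proves the claim.
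\qed\end{proof}

Fix a pattern and such a scale, and omit the subscript $j$ from $\kappa,H,W,\Pi,q$. Define the \emph{kernel} and the \emph{petals} by
\[
K=\{v:s_v<\kappa,\ \deg v>1/\kappa\},\qquad T_\omega=S_\omega\setminus(K\cup H).
\]
Since $\sum_v\deg v\le Q$, we have $|K|\le Q\kappa$. Let $\Phi$ be the linear map that sends $u\in\R^k$ to the list consisting of $u_y$ and all $\ip u{\pi_v},\ip u{\alpha_v}$ with $v\in K$. For $S\subseteq V$ put
\[
U(S)=\Phi\bigl(\mathcal E(H\cup S)^\perp\bigr).
\]
This space records the changes to $p_y$ and to the kernel that can be hidden from $H\cup S$. It shrinks as $S$ grows, and its dimension is at most $3Q\kappa$. The next lemma shows that whatever can be hidden from $W$ can also be hidden from many petals.

\begin{lemma}\label{lem:sample}
With probability at least $3/4$ over $W$, we have $\Pr_\omega[U(W)\subseteq U(T_\omega)]\ge1/4$.
\end{lemma}

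\begin{proof}
Let $G$ be any set of good outcomes of probability $\mu\ge1/4$. We first show that a single sample $W'$, of rate $\rho=\kappa^{-10}$, contains the petal of some $\omega\in G$ with probability at least $1/2$. Put
\[
Y=\sum_{\omega\in G}\Pr[\omega]\,\rho^{-|T_\omega|}\,1\{T_\omega\subseteq W'\}.
\]
Then $\E Y=\mu$ and $\E Y^2=\sum_{\omega,\omega'\in G}\Pr[\omega]\Pr[\omega']\,\rho^{-|T_\omega\cap T_{\omega'}|}$.

Fix $\omega\in G$ and list $T_\omega$ as $v_1,v_2,\dots$ in order of decreasing degree. By (i), these regressors have size below $\kappa$. As they are not in $K$, their degrees are at most $1/\kappa$. By (ii), $\deg v_i\le1/\kappa_{j+i}\le\kappa^{-11i}$. Considering the last $v_i$ that lies in $T_{\omega'}$, if there is one, gives
\[
\rho^{-|T_\omega\cap T_{\omega'}|}\le1+\sum_i\rho^{-i}\,1\{v_i\in S_{\omega'}\}.
\]
Hence $\E Y^2\le\mu^2+\mu\sum_{i\ge1}\kappa^{-i}\le2\mu^2$, and $\Pr[Y>0]\ge(\E Y)^2/\E Y^2\ge1/2$.

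Call $S\subseteq V$ \emph{deficient} if the good outcomes with $U(S)\not\subseteq U(T_\omega)$ have probability at least $1/4$. Add the $\kappa^2$ samples one at a time. While the current union $S$ is deficient, the next sample contains one of these petals with probability at least $1/2$. The new space then lies in $U(S)\cap U(T_\omega)$, so its dimension drops. Subsets of a deficient set are deficient, and there are at most $3Q\kappa$ drops. Therefore
\[
\tfrac12\kappa^2\Pr[W\text{ is deficient}]\le3Q\kappa ,
\]
and this probability is at most $1/4$. If $W$ is not deficient, the desired inclusion holds with probability at least $1/2-1/4$ over $\omega$.
\qed\end{proof}

We can now construct the corruption. For $p\in\mathcal P$ write $f_v=\alpha_v-m_v(p)\pi_v$. Note that $\ip p{f_v}=0$ and $|f_v(z)|\le\pi_v(z)$ for every $z$.

\begin{proposition}\label{prop:attack}
For every pattern there are a set $\Omega'\subseteq\Omega$ of probability at least $1/4$ and vectors $\Delta$ and $\Delta^\omega$ $(\omega\in\Omega')$, all orthogonal to $\mathbf 1$, with the following properties.
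\begin{enumerate}
\item[\textup{(a)}] $\Delta_y\ge1/2$ and $\Phi(\Delta^\omega)=\Phi(\Delta)$.
\item[\textup{(b)}] $\Delta^\omega$ is orthogonal to $\pi_v$ and $\alpha_v$ for all $v\in S_\omega\setminus K$.
\item[\textup{(c)}] For every $p\in\mathcal P$, $\ \sum_{v\in K}\ip\Delta{f_v}^2/\ip p{\pi_v}\le6/\kappa_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the random variable
\[
\Psi=\kappa^{-3}\sum_{v\in K}\frac{\sum_z\Pi_{zy}^2\,\pi_v(z)}{\ip q{\pi_v}} .
\]
A term with zero denominator always has zero numerator, and is read as zero. The kernel does not depend on $W$, so $\E\Psi\le\kappa^{-3}|K|\le Q\kappa^{-2}$. By Markov's inequality and Lemma~\ref{lem:label}, each of the events $\Psi>1/\kappa$ and $\Pi_{yy}>1/2$ has probability below $1/4$. Fix a value of $W$ that avoids both and satisfies the conclusion of Lemma~\ref{lem:sample}.

Let $\Delta=e_y-\Pi e_y$ and $\Omega'=\{\omega:U(W)\subseteq U(T_\omega)\}$. Then $\Delta_y\ge1/2$ and $\Delta\perp\mathcal E(H\cup W)$, so $\Phi(\Delta)\in U(W)$. For each $\omega\in\Omega'$ there is therefore a vector $\Delta^\omega\perp\mathcal E(H\cup T_\omega)$ with $\Phi(\Delta^\omega)=\Phi(\Delta)$. This proves (a) and (b).

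For (c) we treat the two parts of $\Delta$ separately. By Cauchy--Schwarz,
\[
\ip{e_y}{f_v}^2=\ip{e_y-p}{f_v}^2\le\ip p{\pi_v}\sum_z\pi_v(z)\frac{(e_y-p)_z^2}{p_z}.
\]
Since $\sum_v\pi_v(z)\le1$, it follows that
\[
\sum_{v}\frac{\ip{e_y}{f_v}^2}{\ip p{\pi_v}}\le\sum_z\frac{(e_y-p)_z^2}{p_z}=\frac1{p_y}-1\le\frac2{\kappa_0}.
\]
For $v\in K$, Cauchy--Schwarz also gives $\ip{\Pi e_y}{f_v}^2\le\kappa\sum_z\Pi_{zy}^2\pi_v(z)$, because $s_v<\kappa$. The definition of $\mathcal P$ gives $\ip p{\pi_v}\ge\kappa^4\ip q{\pi_v}$. Hence
\[
\sum_{v\in K}\frac{\ip{\Pi e_y}{f_v}^2}{\ip p{\pi_v}}\le\Psi\le\frac1{\kappa_0}.
\]
Now $(a-b)^2\le2a^2+2b^2$ proves (c).
\qed\end{proof}

One difficulty remains: an adaptive decoder might read different entries once $p$ is perturbed. We remove it with the Hales--Jewett theorem~\cite{HJ63}. It states that for every finite alphabet $\mathcal D$ and every number of colors there is an $N$ such that each coloring of $\mathcal D^N$ has a monochromatic line. A line is obtained by fixing the letters outside a nonempty set $I$ of positions, and writing one common letter, which ranges over $\mathcal D$, in all positions of $I$.

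\begin{theorem}[Lower bound]\label{thm:lower}
Every reduction satisfies $11^{4Q}\log\kappa_0>\log k$.
\end{theorem}

\begin{proof}
Otherwise $\kappa_{4Q}\le k$, and the preceding results apply. There are finitely many patterns. Let $\mathcal D$ be the finite set consisting of $0$ and the vectors that Proposition~\ref{prop:attack} supplies for all of them. Take $N$ from the Hales--Jewett theorem, with the patterns as colors. Choose $p^\circ\in\mathcal P$, and choose $\epsilon>0$ so small that all points
\[
p^\circ+\epsilon(u^1+\dots+u^N),\qquad u^1,\dots,u^N\in\mathcal D,
\]
lie in $\mathcal P$ and agree with each other within a factor of two in every coordinate. Color each word by the pattern of its point. A monochromatic line gives $p\in\mathcal P$ and $t=\epsilon|I|>0$ such that all points of $p+t\mathcal D$ have the same pattern. Take $K,\Delta,\Omega',\Delta^\omega$ for this pattern, and define
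\[
B_v=m_v(p+t\Delta)\quad(v\in K),\qquad B_v=m_v(p)\quad(v\notin K).
\]
For $v\in K$ we have $B_v-m_v(p)=t\ip\Delta{f_v}/\ip{p+t\Delta}{\pi_v}$. The denominator is at least $\ip p{\pi_v}/2$, so Proposition~\ref{prop:attack}(c) gives
\[
\reg(p,B)\le24t^2/\kappa_0 .
\]

Let $\omega\in\Omega'$ and $p'=p+t\Delta^\omega$. The predictions $m(p')$ have zero regret under $p'$. By~\eqref{eq:ratio}, the decoder with outcome $\omega$ must return exactly $p'_y=p_y+t\Delta_y$ on them. It does so after reading the entries in $S_\omega$. By parts (a) and (b) of the proposition, $B$ agrees with $m(p')$ on $S_\omega$. The decoder therefore returns the same value on $B$. Applying~\eqref{eq:ratio} to $p$ and $B$ gives
\[
\frac{t^2}{32}\le p_y\cdot\Pr[\Omega']\cdot(t\Delta_y)^2\le\frac{24\,C\,t^2}{\kappa_0}.
\]
Thus $\kappa_0\le768\,C$, contrary to the choice of $\kappa_0$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
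Part (a) follows from Theorems~\ref{thm:regret} and~\ref{thm:runtime}. The inequality in part (b) restates Theorem~\ref{thm:lower}. For the last assertion we may assume $Q\le\log\log k$. Then $\log\kappa_0=O(\log^{1-\eta}k)$, and so $Q\ge\frac\eta4\log_{11}\log k-O(1)$.
\qed\end{proof}

\section{Conclusion}\label{sec:conclusion}

For models of linear or nearly linear size, estimating a conditional probability with a constant regret ratio takes $\Theta(\log\log k)$ regressor evaluations. Layered hashing attains this bound with asymptotically as many regressors as a probability tree. The result is asymptotic: we have not optimized the constants and report no experiments.

Two questions remain. The lower bound becomes constant at $M=k^{1+\Omega(1)}$, and we do not know whether polynomially many regressors allow a constant ratio with a constant number of evaluations. The lower bound also uses~\eqref{eq:ratio} at arbitrarily small regret. It would be useful to know whether it survives an additive error that is polynomially small in $k$.

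\end{document}
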